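# INTERACTION AND THE WORST-CASE CONVERGENCE OF BLOCK RELAXATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When the unknowns of a positive definite linear system are divided into classes, information theory assigns an amount of interaction $R$ to the division. Van Emden showed, for two classes, that a small $R$ forces block iteration to converge quickly. For more classes, Meany's inequality and its block form bound the asymptotic convergence factor of the Gauss–Seidel iteration by $(1-e^{-2R})^{1/2}$.

Chapter 1 sets out the problem and settles the elementary case of Jacobi's iteration. Chapter 2 contains the main result: for every number of classes and every $R$, we determine exactly the largest asymptotic convergence factor of the Gauss–Seidel iteration. For $R>0$ it is strictly below Meany's bound. It never exceeds $1-(2/e)e^{-2R}$, and the constant $2/e$ is best possible.

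Chapter 3 treats over-relaxation with three or more classes. For real systems and large $R$, the worst-case distance of the convergence factor from 1 has order $e^{-3R/2}$ if the relaxation parameter is chosen optimally from $R$ alone. It has order $e^{-R}$ if the parameter is fitted to the system. For complex Hermitian systems no parameter improves the worst-case order $e^{-2R}$. All these results concern asymptotic factors and hold without restriction on the sizes of the classes.

## 1. INTERACTION AND BLOCK ITERATION

### 1.1. INTRODUCTION

Let $A$ be a real symmetric or complex Hermitian positive definite matrix of order $n$. Divide the unknowns into $m\ge2$ non-empty classes, and let $A_{11},\dots,A_{mm}$ be the diagonal blocks. Put

$$R=\tfrac12\ln\frac{\det A_{11}\cdots\det A_{mm}}{\det A},\qquad \delta=e^{-2R}\in(0,1].$$

For real $A$, the number $R$ is the *interaction* between the classes of a normal random vector with covariance matrix $A$.

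Multiply $A$ on both sides by the inverse square root of its block diagonal. This leaves $R$ unchanged and subjects the iteration matrices to a similarity. We therefore assume throughout that

$$A=I+L+L^*,\qquad \det A=\delta,$$

with $L$ strictly block lower triangular. The matrices of Jacobi's iteration, of over-relaxation, and of the Gauss–Seidel iteration are

$$J=I-A,\qquad T_\omega=I-(\omega^{-1}I+L)^{-1}A,\qquad T=T_1 .$$

The spectral radius $\rho(\cdot)$ is the asymptotic convergence factor. By the Ostrowski–Reich theorem, $\rho(T_\omega)<1$ for $0<\omega<2$ (see [13]).

Van Emden [4, inequality (3.31)] considered two classes, the smaller of size $l$, and obtained

$$\rho(J)^2\le l\,(1-\delta^{1/l}).\tag{1.1}$$

For two classes $\rho(T)=\rho(J)^2$, so (1.1) is equally a theorem on the Gauss–Seidel iteration. With more classes Jacobi's iteration may diverge, whereas the Gauss–Seidel iteration always converges. The latter is thus the form in which the question persists for every $R$.

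Meany [8] proved an inequality for products of projections, and Bai and Liu [1] extended it to blocks. In our notation it bounds the energy norm of $T$ by $\sqrt{1-\delta}$, so that

$$\rho(T)\le\sqrt{1-\delta}.\tag{1.2}$$

This is the best earlier bound in terms of $R$ that we know for an arbitrary number of classes. It is attained as a bound on one sweep, but we shall see that for $R>0$ it is never attained as a bound on $\rho(T)$.

Other estimates use other data. Oswald and Zhou [9] use the extreme eigenvalues and the rank, and Yu and Diakonikolas [14] use the smallest eigenvalue and $\|L\|$. Kaporin [6] used the quantity $1/\delta$ to analyse conjugate gradients, a non-stationary method that we do not consider.

Our main result is as follows. For $0<\rho<1$, let $b\in(0,1)$ be determined by

$$\rho^{1/m}=\frac{b+b^{m-1}}{1+b^m},\tag{1.3}$$

and put

$$\delta_m(\rho)=\left(\frac{1-\rho}{1-b^m}\right)^2\left(\frac{1-b^{2m}}{1-b^{2m-2}}\right)^m,\qquad \delta_m(0)=1.\tag{1.4}$$

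We shall prove that

$$e^{-2R}\le\delta_m(\rho(T)),$$

and that equality occurs for every $m$, every $R$ and all class sizes. Hence no better bound on $\rho(T)$ in terms of these data exists. For two and three classes the function is

$$\delta_2(\rho)=1-\rho,\qquad \delta_3(c^3)=\frac{(1+c+c^2)^2(1-c)(1+2c)}{(1+c)^3}.$$

The result applies also to Kaczmarz's cyclic method for a matrix $C$ with independent rows, since that method is the Gauss–Seidel iteration for $CC^*$.

Young's theory [13] shows that over-relaxation greatly accelerates consistently ordered systems, among them all systems with two classes. In chapter 3 we find how much of this gain survives, in terms of $R$, without any assumption on the ordering.

### 1.2. JACOBI'S ITERATION WITH ANY NUMBER OF CLASSES

An eigenvector singles out one direction in each class. The following lemma shows that discarding the other directions cannot increase the interaction.

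**LEMMA 1.1**

Choose a unit vector supported in each class, and let $V$ have these $m$ vectors as columns. Then $B=V^*AV$ has unit diagonal and $\det B\ge\delta$.

PROOF. Complete the chosen vectors to orthonormal bases of the classes. In the new basis $A$ has unit diagonal and $B$ is a principal submatrix. By Fischer's inequality, $\det A$ is at most $\det B$ times the complementary principal minor. By Hadamard's inequality that minor is at most 1. ∎

Any vector $v$ lies in the range of such a $V$: normalize its components in the classes, and make an arbitrary choice where a component vanishes. This already settles Jacobi's iteration.

**THEOREM 1.1**

With $\rho=\rho(J)$ we have $\rho<m-1$ and

$$\delta\le(1+\rho)\Big(1-\frac{\rho}{m-1}\Big)^{m-1}.$$

Equality occurs for every $\rho\in[0,m-1)$.

PROOF. Let $x$ be an eigenvalue of $J$, and choose $V$ with a corresponding eigenvector in its range. Then $B$ has the eigenvalue $1-x$ and trace $m$. Hence $-(m-1)<x<1$, and the inequality between the means gives

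$$\delta\le\det B\le g(x):=(1-x)\big(1+x/(m-1)\big)^{m-1}.$$

For $0\le x<1$ we have $g(x)\le g(-x)$, because $\operatorname{artanh}x\ge(m-1)\operatorname{artanh}(x/(m-1))$. Taking $|x|=\rho$ gives the bound. It is attained by the matrix of order $m$ with unit diagonal and all other elements equal to $\rho/(m-1)$. ∎

For $m=2$ this reads $\rho(J)^2\le1-\delta$, which removes $l$ from (1.1). For $m\ge3$, the interaction guarantees convergence of Jacobi's iteration only if $\delta>2(1-1/(m-1))^{m-1}$.

## 2. THE SLOWEST GAUSS–SEIDEL ITERATION FOR A GIVEN INTERACTION

### 2.1. AN EIGENVECTOR AS A CYCLE OF CORRELATIONS

A *correlation matrix* will mean a Hermitian positive definite matrix with unit diagonal. Let $B=I+L_B+L_B^*$ be one of order $m$, with $L_B$ strictly lower triangular. We say that $B$ *admits* $\lambda$ if $\lambda$ is an eigenvalue of its Gauss–Seidel matrix, that is, if

$$\big(\lambda(I+L_B)+L_B^*\big)v=0\tag{2.1}$$

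for some $v\ne0$.

A sweep that starts from $v$ passes through $m$ error vectors and returns to a multiple of $v$. We shall replace $B$ by the correlation matrix $G$ of these error vectors. The rows and columns of $G$ are numbered modulo $m$. For $m\ge3$ we write

$$z_j=G_{j-1,j}\quad(j=1,\dots,m),\qquad 
\Delta(G)=\frac{|1-z_1\cdots z_m|^2\,\det G}{\prod_j(1-|z_j|^2)} .$$

**LEMMA 2.1**

Let $m\ge3$ and $0<|\lambda|<1$. If $B$ satisfies (2.1) with all $v_j\neq0$, then there is a correlation matrix $G$ with $z_1\cdots z_m=\lambda$ and $\Delta(G)=\det B$.

Conversely, every such $G$ gives a correlation matrix $B$ that admits $\lambda$ and has $\det B=\Delta(G)$. If $G$ is real, so is $B$.

PROOF. Use the inner product $\langle x,y\rangle=y^*Bx$, and let $e_j$ be the coordinate vectors. Put

$$x_j=(\lambda v_1,\dots,\lambda v_j,v_{j+1},\dots,v_m)^{\mathsf T},\qquad r_j=\|x_j\|\qquad(0\le j\le m).$$

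Then $x_m=\lambda x_0$ and $x_{j-1}-x_j=(1-\lambda)v_je_j$. Equation (2.1) says that $x_j\perp e_j$ for $j=1,\dots,m$. Consequently

$$\langle x_{j-1},x_j\rangle=r_j^2,\qquad |1-\lambda|^2|v_j|^2=r_{j-1}^2-r_j^2.\tag{2.2}$$

The matrix $X=(x_0,\dots,x_{m-1})$ has $|\det X|=|1-\lambda|^{m-1}\prod|v_j|\ne0$. Therefore $G_{jl}=\langle x_j,x_l\rangle/(r_jr_l)$, for $0\le j,l<m$, defines a correlation matrix.

By (2.2), $z_j=r_j/r_{j-1}$ for $j<m$, and $z_m=r_m^2/(\bar\lambda r_{m-1}r_0)$. Since $r_m=|\lambda|r_0$, we get $z_1\cdots z_m=\lambda$, and $|z_j|=r_j/r_{j-1}$ for all $j$. Using (2.2) again,

$$\det G\prod_{j=0}^{m-1}r_j^2=|\det X|^2\det B=\frac{\det B}{|1-\lambda|^2}\prod_{j=1}^m r_{j-1}^2(1-|z_j|^2).$$

This is the required identity.

For the converse, take unit vectors $u_j$ with $\langle u_j,u_l\rangle=G_{jl}$ and $u_m=u_0$. Put

$$x_0=u_0,\qquad x_j=z_1\cdots z_j\,u_j,\qquad d_j=x_{j-1}-x_j .$$

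Then $d_j\perp x_j$ and $\sum d_j=(1-\lambda)x_0$. The $d_j$ thus span all the $x_j$, and so form a basis. Let $B$ be the matrix of the inner product in the basis $d_j/\|d_j\|$. In this basis $x_0$ has the coordinates $v_j=\|d_j\|/(1-\lambda)$, the $x_j$ have the form displayed above, and $d_j\perp x_j$ is (2.1).

The first part of the proof now returns $G$, up to a similarity by a diagonal unitary matrix. Such a similarity does not affect $\Delta$. ∎

### 2.2. EQUALITY OF THE CORRELATIONS IN AN EXTREME CYCLE

The problem is now to maximize $\Delta(G)$. It is well known that the inverse of a matrix of maximum determinant vanishes in the positions where the matrix is unconstrained (Dempster [3]; Grone, Johnson, Sá and Wolkowicz [5]). Here the constrained elements $z_j$ vary as well, and we have to show that they share the contraction equally.

**LEMMA 2.2**

Let $m\ge3$ and $0<|\lambda|<1$. If $G$ maximizes $\Delta$ among the correlation matrices with $z_1\cdots z_m=\lambda$, then $|z_1|=\dots=|z_m|$.

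PROOF. Let $K=G^{-1}$, so that $d\ln\det G=\operatorname{tr}(K\,dG)$. Varying the elements of $G$ outside the cycle shows that $K_{jl}=0$ unless $l\in\{j-1,j,j+1\}$. Put

$$k_j=-K_{j,j-1},\qquad s_j=\frac{|z_j|^2}{1-|z_j|^2}>0 .$$

If the $z_j$ are varied subject to $\sum dz_j/z_j=0$, then

$$d\ln\Delta=2\operatorname{Re}\sum_j(s_j-k_jz_j)\,dz_j/z_j .$$

Hence there is a complex number $\zeta$ such that $k_jz_j=s_j-\zeta$ for all $j$.

The equation $KG=I$ reads

$$-k_jG_{j-1,l}+K_{jj}G_{jl}-\bar k_{j+1}G_{j+1,l}=\begin{cases}1,&l=j,\\0,&l\ne j.\end{cases}\tag{2.3}$$

The case $l=j$ gives $K_{jj}=1+s_j+s_{j+1}-2\operatorname{Re}\zeta$. The case $l=j+1$ and the conjugate of the case $l=j-1$ give

$$k_jk_{j+1}G_{j-1,j+1}=K_{jj}k_{j+1}z_{j+1}-|k_{j+1}|^2=K_{jj}k_jz_j-|k_j|^2 .$$

Thus $|k_j|^2-|k_{j+1}|^2=K_{jj}(s_j-s_{j+1})$. On the other hand $|k_j|^2=|s_j-\zeta|^2(1+1/s_j)$, and expanding this gives

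$$|k_j|^2-|k_{j+1}|^2=K_{jj}(s_j-s_{j+1})+|\zeta|^2(1/s_j-1/s_{j+1}).$$

So either all $s_j$ are equal or $\zeta=0$.

Suppose $\zeta=0$. Then $k_j=(1+s_j)\bar z_j\ne0$. With $w_j=G_{j-1,0}-z_jG_{j,0}$, equation (2.3) for $l=0$ becomes

$$k_jw_j=(1+s_{j+1})w_{j+1}\qquad(1\le j\le m-1).$$

Since $w_m=0$, it follows that $w_1=0$. But $w_1=1-|z_1|^2>0$, a contradiction. ∎

### 2.3. THE ARGUMENT OF THE EIGENVALUE

After a diagonal unitary similarity, the matrix of Lemma 2.2 has all $z_j$ equal to one number $z$, with $z^m=\lambda$. Let $Z$ be the set of common values $z$ that occur in correlation matrices of order $m\ge3$.

Averaging over cyclic shifts shows that each such value occurs in a circulant. The eigenvalues of a circulant correlation matrix are arbitrary positive numbers with mean 1, and $z$ is the mean of the $m$-th roots of unity with these numbers as weights. So $Z$ is the interior of the regular polygon spanned by the roots of unity.

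This polygon and the role of circulants are known from the study of the products $z_1\cdots z_m$, called Bargmann invariants (Li and Tan [7]; Pratapsi, Gouveia, Novo and Galvão [10]). Swartworth, Needell, Ward, Kong and Jeong [11] treat the related problem for products of projections. Those problems involve no constraint on the determinant.

For $z\in Z$, let $H(z)$ be the largest determinant of a correlation matrix with all $z_j=z$, and put

$$\Delta_m(z)=\frac{|1-z^m|^2H(z)}{(1-|z|^2)^m}.$$

As $z$ turns away from the positive axis, the factor $|1-z^m|^2$ grows. The next lemma shows that $H$ falls by more than enough to compensate.

**LEMMA 2.3**

For $z\in Z$, $z\neq0$, we have $\Delta_m(z)\le\Delta_m(|z|)$.

PROOF. *Reduction to a derivative.* Complex conjugation of $G$ and similarity by $\operatorname{diag}(e^{2\pi ij/m})$ induce the symmetries of the polygon, and preserve $\Delta_m$. We may therefore take $z=ce^{i\theta/m}$ with $0\le\theta\le\pi$. In this sector $Z$ is given by $c\cos((\pi-\theta)/m)<\cos(\pi/m)$, so the circular arc from $c$ to $z$ lies in $Z$.

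The function $\ln\det$ is strictly concave. Hence the matrix $G$ that attains $H(z)$ is unique, and so circulant. As before, $K=G^{-1}$ vanishes outside the diagonal and the cycle. Write $K_{j,j-1}=-k$. We have $k\ne0$, since $z\ne0$.

Concavity also shows that $\ln H$ is concave, hence locally Lipschitz, on $Z$, and that

$$\ln H(z')\le\ln H(z)-2m\operatorname{Re}\big(k(z'-z)\big).$$

Wherever the derivative along the arc exists, it is therefore

$$\frac{d}{d\theta}\ln\Delta_m(ce^{i\theta/m})=2\operatorname{Im}\Big(kz+\frac1{1-\lambda}\Big),\qquad\lambda=z^m.\tag{2.4}$$

It suffices to show that the right side is negative for $0<\theta<\pi$.

*The form of $G$.* Write $k=|k|e^{-i\psi}$. The symmetries act on $\psi$ as they act on $\arg z$. Apply one that brings $\psi$ into $[0,\pi/m]$. We shall see shortly that it must be the identity. Put

$$\varphi=m\psi,\qquad a=K_{00}/|k|,\qquad y_j=e^{-ij\psi}G_{0j}\ \ (0\le j\le m),\qquad w=y_1=e^{-i\psi}z .$$

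Equation (2.3) gives

$$y_{j+1}=ay_j-y_{j-1}\quad(1\le j\le m-1),\qquad |k|(a-2\operatorname{Re}w)=1,\tag{2.5}$$

and we have $y_0=1$, $y_m=e^{-i\varphi}$ and $y_{m-1}=e^{-i\varphi}\bar w$. Testing the positive definiteness of $K$ on a constant vector gives $a>2\cos\psi\ge2\cos(\pi/m)$.

Define $S_0=0$, $S_1=1$ and $S_{j+1}=aS_j-S_{j-1}$. For $j\ge2$, $S_j$ is a monic polynomial in $a$ with real zeros, the largest being $2\cos(\pi/j)$. Thus $S_1,\dots,S_m>0$. Solving the recurrence in (2.5) gives

$$w=(S_{m-1}+e^{-i\varphi})/S_m,\qquad\lambda=e^{i\varphi}w^m .\tag{2.6}$$

Since $\lambda$ is not real, $0<\varphi<\pi$. Hence $w=ce^{-i\varepsilon}$ with $0<\varepsilon<\pi$. Because $S_{m-1}$ increases beyond its largest zero,

$$S_{m-1}(a)>S_{m-1}(2\cos\psi)=\frac{\sin(m-1)\psi}{\sin\psi}.$$

By (2.6) this says that $\operatorname{Im}(e^{i\psi}w)>0$, that is,

$$0<\varepsilon<\psi<\pi/m .\tag{2.7}$$

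So the transformed $z$ has argument $\psi-\varepsilon$ in $(0,\pi/m)$, as the original had. The symmetry applied was therefore the identity.

*The sign of the derivative.* With $a=2\cosh\tau$, $\tau$ complex, we have $S_j=\sinh j\tau/\sinh\tau$, understood as a limit if $a=2$. The addition formulas give

$$S_{m-1}^2-aS_{m-1}S_m+S_m^2=1,\tag{2.8}$$

$$S_{m-1}S_{m-j}-S_mS_{m-1-j}=S_j\qquad(1\le j\le m-1),\tag{2.9}$$

$$S_jS_{m-1-l}-S_lS_{m-1-j}=S_{m-1}S_{j-l}\qquad(0\le l<j\le m-1).\tag{2.10}$$

Put $p=S_{m-1}/S_m$. By (2.6), $|w-p|=1/S_m$. With (2.8) this yields $1-c^2=p(a-2\operatorname{Re}w)$. By (2.5), therefore,

$$(1-c^2)\,kz=(1-c^2)|k|w=pw.\tag{2.11}$$

Introduce

$$P=\sum_{j=0}^{m-1}S_{m-1-j}w^j,\qquad Q=\sum_{j=0}^{m-1}S_jw^j .$$

The numbers $f_j=y_{j+1}-wy_j$, $0\le j\le m-1$, obey the recurrence in (2.5), with $f_0=0$ and $f_{m-1}=e^{-i\varphi}(1-c^2)$. So $f_j=f_{m-1}S_j/S_{m-1}$. The telescoping sum $\sum_j w^{m-1-j}f_j=y_m-w^m=e^{-i\varphi}(1-\lambda)$ then gives

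$$S_{m-1}(1-\lambda)=(1-c^2)P.\tag{2.12}$$

In particular $P\ne0$. Comparing coefficients and using (2.9), we find

$$S_{m-1}S_m+(S_{m-1}w-S_m)P=Q .$$

Together with (2.11) and (2.12), this shows that

$$(1-c^2)\Big(kz+\frac1{1-\lambda}\Big)=pw+\frac{S_{m-1}}P=1+\frac{Q}{S_mP}.$$

Finally, by (2.10),

$$\operatorname{Im}(Q\bar P)=-S_{m-1}\sum_{0\le l<j\le m-1}S_{j-l}\,c^{\,j+l}\sin(j-l)\varepsilon .$$

By (2.7), every term of the sum is positive. Hence (2.4) is negative. ∎

### 2.4. THE EXACT BOUND

It remains to evaluate $\Delta_m$ on the positive axis. With $b=e^{-t}$, the right side of (1.3) equals

$$\frac{\cosh((m-2)t/2)}{\cosh(mt/2)},$$

which decreases from 1 to 0 as $t$ runs from 0 to $\infty$. So $b$ is uniquely determined and depends continuously on $\rho$. It also satisfies $b<\rho^{1/m}$.

As $t\to0$ we have $1-\rho\sim m(m-1)t^2/2$, and therefore

$$\delta_m(\rho)\sim\tfrac12\Big(\frac m{m-1}\Big)^{m-1}(1-\rho)\qquad(\rho\to1).\tag{2.13}$$

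**LEMMA 2.4**

Let $0<\rho<1$, $c=\rho^{1/m}$ and $\gamma=\ln(1/\rho)$. For $m\ge3$ we have $\Delta_m(c)=\delta_m(\rho)$, and this value is attained by a real $G$. For all $m\ge2$,

$$\delta_m(\rho)=\min_{h\ge0}\Big(\frac{1-\rho}{1-\rho e^{-h}}\Big)^2\Big(1+\frac{(1-e^{-h/m})^2}{e^{2\gamma/m}-1}\Big)^m,\tag{2.14}$$

and $\delta_m(\rho)$ is non-decreasing in $m$.

PROOF. Let $\Pi$ be the matrix of the cyclic shift, and let $G$ be a correlation matrix of order $m\ge2$ with all $G_{j-1,j}=c$. For $0\le\beta<1$, Hadamard's inequality applied to $(I-\beta\Pi)G(I-\beta\Pi)^{\mathsf T}$ gives

$$(1-\beta^m)^2\det G\le(1-2\beta c+\beta^2)^m.\tag{2.15}$$

Now take the circulant with $G_{0j}=(b^j+b^{m-j})/(1+b^m)$ for $0\le j\le m$. By (1.3) it has $G_{j-1,j}=c$. Direct multiplication gives

$$(I-b\Pi)G(I-b\Pi)^{\mathsf T}=\big((1+b^2)I-b\Pi-b\Pi^{\mathsf T}\big)G=(1-2bc+b^2)I .$$

This $G$ is therefore positive definite and gives equality in (2.15) at $\beta=b$. Hence its determinant is the largest possible, and $b$ minimizes $(1-2\beta c+\beta^2)^m/(1-\beta^m)^2$.

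By (1.3),

$$\frac{1-2bc+b^2}{1-c^2}=\frac{1-b^{2m}}{1-b^{2m-2}},$$

which gives $\Delta_m(c)=\delta_m(\rho)$ for $m\ge3$. Since $0<b<c$, the substitution $\beta=ce^{-h/m}$ gives (2.14) for all $m\ge2$.

The last factor of (2.14) is $(1+\xi_m/m)^m$, where

$$\xi_m=\frac{[m(1-e^{-h/m})]^2}{m(e^{2\gamma/m}-1)}.$$

The numerator is non-decreasing in $m$ and the denominator is decreasing. So $\xi_m$ is non-decreasing, and hence so is that factor. ∎

**THEOREM 2.1**

Every positive definite system, real or complex, with $m\ge2$ classes and interaction $R$ satisfies

$$e^{-2R}\le\delta_m(\rho(T)).$$

The function $\delta_m$ is a continuous, strictly decreasing map of $[0,1)$ onto $(0,1]$. For every $R\ge0$ and all class sizes, some real system gives equality. The largest convergence factor compatible with $m$ and $R$ is thus exactly

$$r_m(R)=\delta_m^{-1}(e^{-2R}).$$

PROOF. *The inequality.* The case $\rho(T)=0$ is trivial. Let $\lambda\ne0$ be an eigenvalue of $T$. Choose $V$ in Lemma 1.1 with a corresponding eigenvector in its range. Then $V^*AV$ admits $\lambda$ and has determinant at least $\delta$.

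The positive semidefinite matrices of order $m$ with unit diagonal for which (2.1) has a non-zero solution form a compact set. Let $B$ have the largest determinant in this set, so that $\det B\ge\delta>0$.

Let $B'$ be the principal submatrix of $B$ on the support of a solution $v$, and let $q$ be its order. Then $B'$ satisfies (2.1) with a vector having no zero component. As in Lemma 1.1, $\det B'\ge\det B$. Any correlation matrix of order $q$ admitting $\lambda$ can be extended by an identity block to order $m$. So $B'$ has the largest determinant among these matrices.

Since $\lambda\ne0$, we have $q\ge2$. If $q=2$, then $\lambda=|B'_{12}|^2$ and $\det B'=1-\lambda=\delta_2(\lambda)$.

If $q\ge3$, Lemma 2.1 gives a matrix $G$ with $\Delta(G)=\det B'$ that maximizes $\Delta$ for the given $\lambda$. By Lemma 2.2 we may suppose that all its $z_j$ equal one number $z$. By Lemmas 2.3 and 2.4,

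$$\det B'\le\Delta_q(z)\le\Delta_q(|z|)=\delta_q(|\lambda|).$$

In both cases $\delta\le\delta_q(|\lambda|)\le\delta_m(|\lambda|)$, by Lemma 2.4.

*Monotonicity.* For each $\rho\in(0,1)$ there is a real correlation matrix $B_\rho$ of order $m$ that admits $\rho$ and has determinant $\delta_m(\rho)$. For $m\ge3$ this follows from Lemmas 2.4 and 2.1. For $m=2$, take the off-diagonal element $\sqrt\rho$.

Let $0\le\rho'<\rho$, and consider $I+s(B_\rho-I)$ for $0\le s\le1$. Its Gauss–Seidel spectral radius depends continuously on $s$. It is 0 at $s=0$ and at least $\rho$ at $s=1$, so it equals $\rho'$ for some $s<1$. The logarithm of the determinant is strictly concave in $s$ and has derivative zero at $s=0$, so it is strictly decreasing. The inequality already proved now gives $\delta_m(\rho')>\delta_m(\rho)$.

Continuity follows from (1.4), including at $\rho=0$, where $b\to0$. By (2.13), the limit at $\rho=1$ is 0.

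*Equality.* The inequality and strict monotonicity show that the Gauss–Seidel spectral radius of $B_\rho$ cannot exceed $\rho$, so it equals $\rho$. Classes of any prescribed sizes are obtained by adding unknowns that interact with no others. For $R=0$, take $A=I$. ∎

### 2.5. WEAK AND STRONG INTERACTION

To compare Theorem 2.1 with (1.2), we free it from the number of classes. Put $r_\infty(R)=\sup_m r_m(R)$ and, with $\gamma=\ln(1/\rho)$,

$$\delta_\infty(\rho)=\min_{h\ge0}\Big(\frac{1-\rho}{1-\rho e^{-h}}\Big)^2e^{h^2/(2\gamma)}.\tag{2.16}$$

**THEOREM 2.2**

(a) For $0<\rho<1$, the sequence $\delta_m(\rho)$ increases to $\delta_\infty(\rho)$, and

$$\delta_\infty(\rho)\le\tfrac e2(1-\rho),\qquad\delta_\infty(\rho)<1-\rho^2 .$$

Consequently every system satisfies $\rho(T)\le1-(2/e)e^{-2R}$, and (1.2) is strict whenever $R>0$.

(b) For fixed $m$ and $R\to\infty$,

$$1-r_m(R)\sim2(1-1/m)^{m-1}e^{-2R}.$$

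The constant $2/e$ in (a) therefore cannot be increased.

(c) As $R\to0$,

$$r_m(R)\sim(2R/m)^{m/(2m-2)}\quad(m\ge3\text{ fixed}),\qquad r_\infty(R)\sim\Big(\frac{2R}{\ln(1/R)}\Big)^{1/2}.$$

PROOF. (a) The last factor in (2.14) increases with $m$ to $e^{h^2/(2\gamma)}$, uniformly for bounded $h$. It also increases with $h$. The first factor is at least $(1-\rho)^2$, and the minimum is at most 1. So the minimizing $h$ stays bounded as $m\to\infty$, and the minima converge to (2.16).

With $\eta=\gamma+h$, the expression in (2.16) is

$$\frac{\sinh^2(\gamma/2)}{\sinh^2(\eta/2)}\exp\frac{\eta^2-\gamma^2}{2\gamma}.$$

If $\gamma\le2$, take $\eta=\sqrt{2\gamma}$ and put $x=\eta/2\le1$. The expression becomes $\frac e2(1-\rho)\sinh(x^2)/\sinh^2x$. The last quotient is at most 1, since

$$\frac{\sinh(x^2)}{x^2}\le\frac{\sinh x}{x}\le\Big(\frac{\sinh x}{x}\Big)^2 .$$

If $\gamma>2$, then $\frac e2(1-\rho)>1\ge\delta_\infty(\rho)$. This proves the first inequality.

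For $\rho>1/e$ the first inequality implies the second, because then $1+\rho>e/2$. For $\rho\le1/e$ we have $\gamma\ge1$, and the choice $h=\ln(1+\rho)$ gives

$$\delta_\infty(\rho)\le(1-\rho^2)^2e^{\rho^2/2}<1-\rho^2 .$$

(b) This is (2.13).

(c) Let $m\ge3$ and $\rho\to0$. By (1.3), $\rho-b^m\sim mb^{2m-2}$. By (1.4), then,

$$-\ln\delta_m(\rho)\sim2mb^{2m-2}-mb^{2m-2}\sim m\rho^{2-2/m}.$$

Next,

$$-\ln\delta_\infty(\rho)=\max_{h\ge0}\Big[2\ln\Big(1+\frac{\rho(1-e^{-h})}{1-\rho}\Big)-\frac{h^2}{2\gamma}\Big]\le\max_{h\ge0}\Big[\frac{2\rho h}{1-\rho}-\frac{h^2}{2\gamma}\Big]=\frac{2\gamma\rho^2}{(1-\rho)^2}.$$

The choice $h=2\gamma\rho$ shows that this estimate is asymptotically exact. So $-\ln\delta_\infty(\rho)\sim2\rho^2\ln(1/\rho)$. By (a), $r_\infty(R)>\rho$ if $\delta_\infty(\rho)>e^{-2R}$, and $r_\infty(R)\le\rho$ if $\delta_\infty(\rho)<e^{-2R}$. Inverting the two asymptotic relations gives the assertions. ∎

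The right side of (1.2) behaves like $(2R)^{1/2}$ for small $R$ and like $1-\frac12e^{-2R}$ for large $R$. Thus for weak interaction it has the wrong order of magnitude, even when the number of classes is unrestricted. For strong interaction it has the right order but not the right constant.

## 3. INTERACTION AND OVER-RELAXATION

### 3.1. BOUNDS FOR REAL SYSTEMS

Theorem 2.2 shows that the Gauss–Seidel iteration may need a number of sweeps of order $e^{2R}$ to gain one digit. We now ask whether a relaxation parameter can reduce this order. Put $\kappa=(2-\omega)/\omega>0$ and $N=L-L^*$. We use the classical representation (see [13])

$$T_\omega=(\kappa I+A+N)^{-1}(\kappa I-A+N).\tag{3.1}$$

Over-relaxation speeds up slow real eigenvalues, but it may slow down non-real ones. In a real system, a non-real eigenvalue belongs to an invariant plane, and it can be very slow only if two eigenvalues of $A$ are small. Both of these count in the determinant. The next theorem exploits this.

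**THEOREM 3.1**

Let $A$ be real, with any number of classes of any sizes.

(a) For $\omega=2/(1+e^{-R/2})$ we have $\rho(T_\omega)^2\le1-\frac1{11}e^{-3R/2}$.

(b) For an $\omega\in(0,2)$ determined by the eigenvalues of $A$, we have $\rho(T_\omega)^2\le1-\frac14e^{-R}$.

PROOF. Let $\alpha_1\le\dots\le\alpha_n$ be the eigenvalues of $A$. In the Frobenius norm, put

$$F^2=\|N\|_F^2=\|A-I\|_F^2=\sum_j(\alpha_j-1)^2,\qquad Y=\alpha_n+\frac{F^2}{\alpha_1+\alpha_2}.$$

We first show that

$$\frac1{1-\rho(T_\omega)^2}\le\frac12+\frac\kappa{4\alpha_1}+\frac Y{4\kappa}.\tag{3.2}$$

Let $\lambda$ be a real eigenvalue of $T_\omega$, with real unit eigenvector $v$, and let $t=v^{\mathsf T}Av$. Since $N$ is skew, (3.1) gives $\lambda=(\kappa-t)/(\kappa+t)$. Hence

$$\frac1{1-\lambda^2}=\frac12+\frac\kappa{4t}+\frac t{4\kappa},$$

which is at most the right side of (3.2).

Let $\lambda$ be non-real. Let the columns of $W$ be an orthonormal basis of a real invariant plane belonging to $\lambda$. Then $T_\omega W=WC$ with $\det C=|\lambda|^2$. Let $t_1,t_2$ be the eigenvalues of $W^{\mathsf T}AW$, and let $\pm\nu$ be the off-diagonal elements of $W^{\mathsf T}NW$. Taking determinants in

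$$W^{\mathsf T}(\kappa I-A+N)W=W^{\mathsf T}(\kappa I+A+N)W\,C$$

gives

$$|\lambda|^2=\frac{(\kappa-t_1)(\kappa-t_2)+\nu^2}{(\kappa+t_1)(\kappa+t_2)+\nu^2},\qquad\text{so}\qquad
\frac1{1-|\lambda|^2}=\frac12+\frac{\kappa^2+t_1t_2+\nu^2}{2\kappa(t_1+t_2)} .$$

Now $t_1+t_2\ge\alpha_1+\alpha_2$, $\;t_1t_2/(t_1+t_2)\le\alpha_n/2$, and $2\nu^2\le F^2$. This proves (3.2).

We next bound $Y$ in terms of $\delta$. Let $f(x)=x-1-\ln x\ge0$. Since $\operatorname{tr}A=n$,

$$\sum_jf(\alpha_j)=\ln(1/\delta).$$

In particular $\delta/e\le\alpha_1\le1$. With $y=|x-1|$, integration of $f'$ gives $f(x)\ge y^2/(2(1+y))$. Hence $y^2\le2f+2fy\le2f+2f^2+y^2/2$, that is,

$$(x-1)^2\le4f(x)+4f(x)^2.\tag{3.3}$$

Put $\mu=\min(\alpha_2,1)$ and $\Lambda=\ln(e^2\alpha_1\mu/\delta)$. Set aside $\alpha_1$, and also $\alpha_2$ if $\alpha_2\le1$. Since $f(x)\ge-1-\ln x$, the sum of $f$ over the remaining eigenvalues is at most $\Lambda$. In particular $\Lambda\ge0$. By (3.3),

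$$F^2\le2+4\Lambda+4\Lambda^2,\qquad\alpha_n\le2+2\Lambda,$$

and so

$$Y\le(4+6\Lambda+4\Lambda^2)/\mu .$$

We have $\alpha_1\mu=\delta e^{\Lambda-2}$ and $\mu\ge\sqrt{\alpha_1\mu}$. Therefore

$$Y\le\delta^{-1/2}(4+6\Lambda+4\Lambda^2)e^{1-\Lambda/2}\le36\,\delta^{-1/2},$$

$$Y/\alpha_1\le\delta^{-1}(4+6\Lambda+4\Lambda^2)e^{2-\Lambda}\le14e\,\delta^{-1}.$$

The maxima over $\Lambda\ge0$ occur at $(5+\sqrt{57})/4$ and at $1$, respectively.

For (a), take $\kappa=\delta^{1/4}$. The right side of (3.2) is then at most $(\frac12+\frac e4+9)\delta^{-3/4}<11\,\delta^{-3/4}$.

For (b), take $\kappa=\sqrt{\alpha_1Y}$. It is then at most $\frac12+\frac12\sqrt{14e/\delta}<4\,\delta^{-1/2}$. ∎

### 3.2. SYSTEMS THAT ATTAIN THE EXPONENTS

Neither exponent in Theorem 3.1 can be improved, and the hypothesis that $A$ is real cannot be dropped.

**THEOREM 3.2**

Let $m\ge3$ and $0<\delta<1$. Among the systems with $m$ classes and $e^{-2R}=\delta$ there are:

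(a) for each $\omega\in(0,2)$, a real system with $1-\rho(T_\omega)^2\le32\,\delta^{3/4}/(1-\sqrt\delta)^3$;

(b) a real system with $1-\rho(T_\omega)^2\le4\,\delta^{1/2}$ for all $\omega\in(0,2)$;

(c) a complex system with $1-\rho(T_\omega)^2\le16\,\delta/(1-\delta)^{3/2}$ for all $\omega\in(0,2)$.

PROOF. Classes that interact with no others may be added without changing $\delta$ or decreasing $\rho(T_\omega)$. So examples with at most three classes suffice. By (3.1), the numbers $\zeta=(1+\lambda)/(1-\lambda)$, for $\lambda$ an eigenvalue of $T_\omega$, are the eigenvalues of $A^{-1}(\kappa I+N)$. They satisfy

$$1-|\lambda|^2=\frac{4\operatorname{Re}\zeta}{|1+\zeta|^2},\qquad\operatorname{Re}\zeta>0.\tag{3.4}$$

First let $A$ be of order 2, with off-diagonal element $\sqrt{1-\delta}$. The equation for $\zeta$ is

$$\delta\zeta^2-2\kappa\zeta+\kappa^2+1-\delta=0 .$$

If $\kappa^2\ge\delta$, it has a real root $\zeta\ge\kappa/\delta$, and (3.4) gives $1-\rho(T_\omega)^2\le4\delta/\kappa$. For every $\kappa$ we have Kahan's inequality $\rho(T_\omega)\ge|1-\omega|$, which follows from $\det T_\omega=(1-\omega)^n$. It gives $1-\rho(T_\omega)^2\le4\kappa$. Together,

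$$1-\rho(T_\omega)^2\le4\min(\kappa,\delta/\kappa).\tag{3.5}$$

This proves (b).

Next let $0<d<1$ and $\beta=\sqrt{(1-d)/3}$. Take $A=I+\beta X$ of order 3, with $X_{jl}=i\operatorname{sign}(j-l)$. The matrix $X$ is Hermitian with eigenvalues $0,\pm\sqrt3$. So $A$ is positive definite, and

$$\det A=d,\qquad A^{-1}=I-\frac\beta dX+\frac{\beta^2}dX^2 .$$

Also $N=i\beta(E-I)$, where all elements of $E$ are 1. From $\operatorname{tr}XE=0$, $\operatorname{tr}X^2E=8$ and $\operatorname{tr}X^2=6$ we obtain

$$\zeta_1+\zeta_2+\zeta_3=\kappa\tau+i\sigma,\qquad\tau=1+2/d\le3/d,\qquad\sigma=2\beta^3/d .$$

By (3.4) and the Cauchy–Schwarz inequality,

$$\frac1{1-\rho(T_\omega)^2}\ge\frac1{12}\sum_j\frac{|\zeta_j|^2}{\operatorname{Re}\zeta_j}\ge\frac1{12}\Big(\kappa\tau+\frac{\sigma^2}{\kappa\tau}\Big).$$

The last expression is at least $\sigma/6$, and also at least $\sigma^2/(12\kappa\tau)$. Hence

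$$1-\rho(T_\omega)^2\le\min\Big(\frac{16\,d}{(1-d)^{3/2}},\ \frac{243\,\kappa d}{(1-d)^3}\Big).\tag{3.6}$$

The choice $d=\delta$ proves (c).

For (a), take $d=\sqrt\delta$ and replace each element $x+iy$ of this $A$ by the block $\begin{pmatrix}x&-y\\y&x\end{pmatrix}$. The result is a real system with three classes of size 2 and determinant $d^2=\delta$. Its iteration matrix has the same eigenvalues as before, together with their conjugates, so (3.6) still holds. If $\kappa\le\delta^{1/4}/8$, this system satisfies (a). If $\kappa>\delta^{1/4}/8$, the system of order 2 satisfies (a), by (3.5). ∎

### 3.3. CONCLUDING REMARK

For any fixed number $m\ge3$ of classes and $R\to\infty$, Theorems 2.2, 3.1 and 3.2 give the following worst-case orders of $1-\rho(T_\omega)$, with implied constants independent of $m$ and $n$.

| choice of $\omega$ | real systems | complex systems |
|---|---|---|
| $\omega=1$ | $e^{-2R}$ | $e^{-2R}$ |
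| best choice from $R$ alone | $e^{-3R/2}$ | $e^{-2R}$ |
| best choice for the system | $e^{-R}$ | $e^{-2R}$ |

The order $e^{-R}$ is the one that Young's optimal parameter [12, 13] gives in the worst case for two classes. For real systems it thus survives without consistent ordering, provided that the parameter is fitted to the system.

In the first row the worst case is known exactly for all $m$ and $R$, by Theorem 2.1. In the other two rows we have determined the exponents but not the best constants. All the bounds concern the asymptotic factor. For a single Gauss–Seidel sweep, Meany's bound on the norm (see also [2]) remains the right one.
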